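# A SHORT PROOF OF A WEAK CONVERGENCE THEOREM FOR EQUILIBRIUM PROBLEMS AND RELATIVELY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Cho and Kang for a monotone equilibrium problem and finitely many relatively nonexpansive mappings with a common solution. We keep their assumptions on the bifunction and the parameters, as well as uniform convexity of the space and weak sequential continuity of the duality mapping. Uniform smoothness is weakened to smoothness. The proof consists of two applications of the three-point identity.

*2020 Mathematics Subject Classification:* 47H09, 47J25.

*Key words and phrases:* equilibrium problem, relatively nonexpansive mapping, generalized projection, three-point identity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $f:C\times C\to\mathbb R$. The equilibrium problem for $f$ asks for a point of the set

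$$EP(f)=\{p\in C: f(p,y)\ge 0\ \text{ for all } y\in C\}.$$

Convex minimization problems and variational inequalities are of this form; see [6]. We write $F(T)$ for the set of fixed points of a mapping $T$. The arrows $\to$ and $\rightharpoonup$ stand for norm and weak convergence.

Takahashi and Zembayashi [15] approximated a point of $F(T)\cap EP(f)$, for a relatively nonexpansive mapping $T$, by alternating a resolvent step for $f$ with an average formed in the dual space. Such averages had been studied for finite families by Kohsaka and Takahashi [10]. Cho and Kang [8] extended the weak convergence theorem of [15] to finite families. Their result is recalled below as Theorem 2.1.

The proof in [8] treats the two halves of the iteration separately. The average is estimated by a many-point version of Xu's inequality [16] in $E^*$. The resolvent step is estimated by the theory of resolvents. The two estimates are joined by the uniform continuity of the duality mapping and its inverse, and the generalized projections of the iterates are then shown to form a Cauchy sequence. A more systematic approach is the theory of strongly relatively nonexpansive sequences of Aoyama, Kohsaka and Takahashi [3]. There too, dual averages are handled through the uniform convexity of $E^*$; see, for example, the proof of [2, Theorem 5.5].

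The proof in this paper needs none of these tools. It rests on two observations.

1. If the mappings' values at $x_n$ are compared directly with $x_{n+1}$, the intermediate average drops out. One inequality then gives monotonicity, asymptotic regularity and the equilibrium property of weak cluster points.
2. A single line shows that the generalized projections of the iterates converge in norm to any given weak cluster point. This proves uniqueness of the cluster point and identifies the limit at the same time.

Uniform smoothness is never used, so the theorem holds in every smooth and uniformly convex space with a weakly sequentially continuous duality mapping.

The ingredients are classical. The three-point identity and its use in proximal methods go back to Chen and Teboulle [7]. Its averaged form is related to the bias–variance decomposition of Bregman distances [1]. The second observation adapts the Hilbert space identity behind Opial's lemma [13] and asymptotic centers; see [4, Fact 3.3]. For earlier weak convergence arguments based on monotonicity of Bregman distances, see [5, 12, 14]. The contribution here is the arrangement of these ingredients, which makes the tools listed above unnecessary.

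## 2. Preliminaries

The space $E$ is *uniformly convex* if $v_n-w_n\to0$ whenever $\|v_n\|=\|w_n\|=1$ and $\|v_n+w_n\|\to2$. Such a space is reflexive and strictly convex. The space is *smooth* if for each $x\in E$ there is exactly one $Jx\in E^*$ with

$$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2 .$$

Every uniformly smooth space is smooth. **From now on $E$ is smooth and uniformly convex.** The duality mapping $J:E\to E^*$ is then a bijection. It is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $Jx_n\rightharpoonup Jx$.

For $x,y\in E$ put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then

$$\phi(x,y)\ge(\|x\|-\|y\|)^2. \tag{2.1}$$

Expanding both sides verifies the *three-point identity*

$$\phi(y,v)=\phi(y,x)+\phi(x,v)+2\langle y-x,\,Jx-Jv\rangle,\qquad x,y,v\in E. \tag{2.2}$$

The function $\phi(\cdot,x)$ is continuous, strictly convex and coercive. It therefore has a unique minimizer on each nonempty closed convex set $D$. This minimizer is the *generalized projection* $\Pi_Dx$.

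A mapping $T:C\to C$ with $F(T)\neq\emptyset$ is *relatively nonexpansive* if

- (R1) $\phi(p,Tx)\le\phi(p,x)$ for all $p\in F(T)$ and $x\in C$;
- (R2) $z\in F(T)$ whenever $v_n\in C$, $v_n\rightharpoonup z$ and $v_n-Tv_n\to0$.

The conditions on the bifunction are the usual ones. For all $x,y,w\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tw+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The result of Cho and Kang reads as follows.

**Theorem 2.1** ([8, Theorem 3.1]). *Let $E$ be uniformly smooth and uniformly convex, with $J$ weakly sequentially continuous. Let $f$ satisfy (A1)–(A4), let $T_1,\dots,T_N:C\to C$ be relatively nonexpansive, and suppose that $\mathcal F=EP(f)\cap\bigcap_{i=1}^NF(T_i)$ is nonempty. Let $r_n\ge a>0$, and let $\alpha_{n,i}\in(0,1)$ satisfy $\sum_{i=0}^N\alpha_{n,i}=1$ and $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for $1\le i\le N$. Suppose that $u_1\in E$ and, for $n\ge1$,*

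$$\begin{cases}x_n\in C,\quad f(x_n,y)+\dfrac1{r_n}\langle y-x_n,\,Jx_n-Ju_n\rangle\ge0\quad\text{for all }y\in C,\\[2mm] u_{n+1}=J^{-1}\Big(\alpha_{n,0}Jx_n+\sum_{i=1}^N\alpha_{n,i}JT_ix_n\Big).\end{cases} \tag{2.3}$$

*Then $\{x_n\}$ converges weakly to a point $z\in\mathcal F$, and $z=\lim_n\Pi_{\mathcal F}x_n$.*

The theorem concerns a given sequence satisfying (2.3). Under (A1)–(A4), the first line of (2.3) is solvable for every $u_n\in E$ and $r_n>0$ [6, 15], but this fact plays no part in the proof.

We use two elementary lemmas. Both are known, and we prove them so that the argument is complete. The first is due to Kamimura and Takahashi [9].

**Lemma 2.2.** *If $\{v_n\}$ is bounded and $\phi(v_n,w_n)\to0$, then $v_n-w_n\to0$.*

*Proof.* By (2.1), $\|v_n\|-\|w_n\|\to0$. It suffices to treat subsequences along which both norms tend to some $c\ge0$, and the case $c=0$ is trivial. If $c>0$, then $\langle v_n,Jw_n\rangle\to c^2$. Hence the unit vectors $v_n'=v_n/\|v_n\|$ and $w_n'=w_n/\|w_n\|$ satisfy

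$$2\ge\|v_n'+w_n'\|\ge\langle v_n'+w_n',\,Jw_n'\rangle\to2 .$$

Uniform convexity gives $v_n'-w_n'\to0$, and so $v_n-w_n\to0$. □

Part (1) of the next lemma is Minty's argument; see [6]. That $F(T)$ is closed and convex was shown in [11].

**Lemma 2.3.** *Let $f$ satisfy (A1)–(A4), and let $T:C\to C$ be relatively nonexpansive. Then*

1. $EP(f)=\{p\in C: f(y,p)\le0\ \text{ for all }y\in C\}$;
2. $F(T)=\{p\in C:\phi(p,Ty)\le\phi(p,y)\ \text{ for all }y\in C\}$.

*In particular, both sets are closed and convex.*

*Proof.* The inclusions "$\subset$" follow from (A2) and (R1).

Let $p$ lie in the right side of (1). For $y\in C$ and $0<t<1$, put $y_t=ty+(1-t)p$. By (A1) and (A4),

$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,p)\le tf(y_t,y).$$

Thus $f(y_t,y)\ge0$, and (A3) gives $f(p,y)\ge0$.

If $p$ lies in the right side of (2), the choice $y=p$ gives $\phi(p,Tp)=0$. So $Tp=p$, by Lemma 2.2 for constant sequences.

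The last assertion follows from (A4) and the fact that $\phi(\cdot,Ty)-\phi(\cdot,y)$ is continuous and affine. □

## 3. Main results

**Theorem 3.1.** *Let $E$ be a smooth and uniformly convex Banach space whose duality mapping $J$ is weakly sequentially continuous, and let $C\subset E$ be nonempty, closed and convex. Let $f:C\times C\to\mathbb R$ satisfy (A1)–(A4), and let $T_1,\dots,T_N:C\to C$, $N\ge1$, be relatively nonexpansive. Suppose that*

$$\mathcal F=EP(f)\cap\bigcap_{i=1}^NF(T_i)\ne\emptyset .$$

*Let $r_n\ge a>0$, and let $\alpha_{n,i}\in[0,1]$ satisfy*

- (a) $\sum_{i=0}^N\alpha_{n,i}=1$ *for every $n$;*
- (b) $\liminf_{n\to\infty}\alpha_{n,0}\alpha_{n,i}>0$ *for $1\le i\le N$.*

*If $\{x_n\}$ satisfies (2.3), then there is $z\in\mathcal F$ such that $x_n\rightharpoonup z$ and $\Pi_{\mathcal F}x_n\to z$.*

*Proof.* By Lemma 2.3, $\Pi_{\mathcal F}$ is defined. Let $T_0$ be the identity of $C$. All sums below run over $0\le i\le N$. By (b), $\liminf_n\alpha_{n,i}>0$ for each such $i$.

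For $y\in C$, conditions (A2), (2.3) and (a) give

$$r_{n+1}f(y,x_{n+1})\le\langle y-x_{n+1},\,Jx_{n+1}-Ju_{n+1}\rangle=\sum_i\alpha_{n,i}\langle y-x_{n+1},\,Jx_{n+1}-JT_ix_n\rangle .$$

Applying (2.2) to each summand, we obtain

$$2r_{n+1}f(y,x_{n+1})+\sum_i\alpha_{n,i}\,\phi(x_{n+1},T_ix_n)\le\sum_i\alpha_{n,i}\big[\phi(y,T_ix_n)-\phi(y,x_{n+1})\big]. \tag{3.1}$$

First, take $y=p\in\mathcal F$. Since $f(p,x_{n+1})\ge0$ and $\phi(p,T_ix_n)\le\phi(p,x_n)$, inequality (3.1) yields

$$0\le\sum_i\alpha_{n,i}\,\phi(x_{n+1},T_ix_n)\le\phi(p,x_n)-\phi(p,x_{n+1}).$$

Hence $\phi(p,x_n)$ decreases to a limit $\ell(p)\ge0$, and $\{x_n\}$ is bounded by (2.1). It also follows that $\phi(x_{n+1},T_ix_n)\to0$ for each $i$. By Lemma 2.2,

$$x_{n+1}-T_ix_n\to0,\qquad 0\le i\le N. \tag{3.2}$$

Next, let $z\in C$ be the weak limit of any weakly convergent subsequence $\{x_{n_k}\}$. We show that $z\in\mathcal F$. Subtracting the case $i=0$ of (3.2) from the others gives $x_n-T_ix_n\to0$, so $z\in F(T_i)$ by (R2). Moreover, $x_{n_k+1}\rightharpoonup z$ and $T_ix_{n_k}\rightharpoonup z$. For $y\in C$, the bracket in (3.1) equals

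$$\big(\|T_ix_n\|^2-\|x_{n+1}\|^2\big)-2\langle y,\,JT_ix_n-Jx_{n+1}\rangle .$$

Along $n=n_k$, the first term tends to $0$ by (3.2) and boundedness. The second tends to $0$ because $JT_ix_{n_k}$ and $Jx_{n_k+1}$ both converge weakly to $Jz$. Since $\phi\ge0$ and $r_n\ge a$, (3.1) gives $\limsup_kf(y,x_{n_k+1})\le0$. By (A4), $f(y,\cdot)$ is weakly lower semicontinuous, so $f(y,z)\le0$. Lemma 2.3(1) now shows that $z\in EP(f)$.

Finally, for $p\in\mathcal F$, identity (2.2) reads

$$\phi(p,x_{n_k})=\phi(p,z)+\phi(z,x_{n_k})+2\langle p-z,\,Jz-Jx_{n_k}\rangle .$$

Letting $k\to\infty$ gives $\ell(p)=\phi(p,z)+\ell(z)$ for every $p\in\mathcal F$. Apply this to $p=y_n:=\Pi_{\mathcal F}x_n$. We have $\ell(y_n)\le\phi(y_n,x_n)$ by monotonicity, and $\phi(y_n,x_n)\le\phi(z,x_n)$ by the definition of $y_n$. Therefore

$$\phi(y_n,z)=\ell(y_n)-\ell(z)\le\phi(z,x_n)-\ell(z)\to0 .$$

So $\{y_n\}$ is bounded by (2.1), and $y_n\to z$ by Lemma 2.2. The sequence $\{y_n\}$ does not depend on the chosen subsequence. Hence all weakly convergent subsequences of $\{x_n\}$ have the same limit $z$. As $\{x_n\}$ is bounded and $E$ is reflexive, such subsequences exist and $x_n\rightharpoonup z$. □

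**Remark 3.2.** Theorem 3.1 contains Theorem 2.1, since uniformly smooth spaces are smooth. Apart from the definitions and textbook facts about Banach spaces, its proof uses only (2.1), (2.2) and Lemmas 2.2 and 2.3.

The case $N=1$ is the weak convergence theorem of Takahashi and Zembayashi [15], with smoothness in place of uniform smoothness.

**Corollary 3.3.** *Let $E$, $J$, $C$, $f$ and $\{r_n\}$ be as in Theorem 3.1. Let $T:C\to C$ be relatively nonexpansive with $\mathcal F=F(T)\cap EP(f)\neq\emptyset$, and let $\alpha_n\in[0,1]$ satisfy $\liminf_n\alpha_n(1-\alpha_n)>0$. Suppose that $u_1\in E$ and, for $n\ge1$,*

$$\begin{cases}x_n\in C,\quad f(x_n,y)+\dfrac1{r_n}\langle y-x_n,\,Jx_n-Ju_n\rangle\ge0\quad\text{for all }y\in C,\\[2mm] u_{n+1}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JTx_n\big).\end{cases}$$

*Then $\Pi_{\mathcal F}x_n$ converges in norm to a point $z\in\mathcal F$, and $x_n\rightharpoonup z$.*

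## References

[1] B. Adlam, N. Gupta, Z. Mariet and J. Smith, *Understanding the bias-variance tradeoff of Bregman divergences*, arXiv:2202.04167.

[2] K. Aoyama, Y. Kimura and F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, arXiv:1202.1628.

[3] K. Aoyama, F. Kohsaka and W. Takahashi, *Strongly relatively nonexpansive sequences in Banach spaces and applications*, J. Fixed Point Theory Appl. **5** (2009), 201–224.

[4] A. Arakcheev and H. H. Bauschke, *On Opial's Lemma*, arXiv:2503.22004.

[5] H. H. Bauschke, J. M. Borwein and P. L. Combettes, *Bregman monotone optimization algorithms*, SIAM J. Control Optim. **42** (2003), 596–636.

[6] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[7] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim. **3** (1993), 538–543.

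[8] S. Y. Cho and S. M. Kang, *Weak convergence of an iterative method for equilibrium problems and relatively nonexpansive mappings*, Korean J. Math. **18** (2010), 105–118.

[9] S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938–945.

[10] F. Kohsaka and W. Takahashi, *Block iterative methods for a finite family of relatively nonexpansive mappings in Banach spaces*, Fixed Point Theory Appl. **2007**, Article ID 21972.

[11] S. Matsushita and W. Takahashi, *A strong convergence theorem for relatively nonexpansive mappings in a Banach space*, J. Approx. Theory **134** (2005), 257–266.

[12] Q. V. Nguyen, *Variable quasi-Bregman monotone sequences*, arXiv:1505.04460.

[13] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

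[14] S. Reich, *A weak convergence theorem for the alternating method with Bregman distances*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, 313–318.

[15] W. Takahashi and K. Zembayashi, *Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces*, Nonlinear Anal. **70** (2009), 45–57.

[16] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.
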